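# Minimax information bounds for low-order U-statistics in elliptical location models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simplex-based $L_p$ estimators of a $d$-variate location are affine-equivariant when they use U-statistics of order $d$, and cheaper when they use an order $\ell<d$. We ask how much efficiency a better kernel of order $\ell<d$ could guarantee. Observations are elliptical, with an unknown scatter matrix and a fixed positive density generator having finite variance and Fisher information. We consider orthogonally equivariant estimating equations without auxiliary parameters. Among equations with bounded weights and a uniformly positive slope, the supremum of the information guaranteed over all scatter matrices is exactly the Fisher information of the $(\ell-3)$-dimensional marginal, suitably defined for $\ell\le3$. Nondegenerate kernels with mildly singular weights gain at most one further dimension, and for $\ell\geq3$ they do gain it at some distributions. In both classes, uniform efficiency is therefore impossible at every non-Gaussian distribution. We also bound the gain from stronger singularities, and show that some restriction on singularities is necessary. Finally, under moments of order $2p$, we compute the exact worst-case efficiency of the simplex-based estimators themselves. It is positive if and only if $\ell+2p>4$.

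*MSC2020 subject classifications.* Primary 62H12, 62G20; secondary 62C20, 60D05.

*Key words and phrases.* Elliptical distributions, Fisher information, minimax efficiency, random projections, random simplices, U-statistics.

## 1. Introduction

Let $X_i=\mu+\Sigma^{1/2}Z_i$, $i=1,\dots,n$, where the $Z_i$ form a random sample from a spherically symmetric density $f$ on $\mathbb R^d$. To estimate $\mu$, Dürre and Paindaveine (2022) introduced

$$
\hat\mu_n^{p,\ell}:=\operatorname*{arg\,min}_{\mu\in\mathbb R^d}\sum_{i_1<\dots<i_\ell}\operatorname{vol}^p(X_{i_1}-\mu,\dots,X_{i_\ell}-\mu),\tag{1.1}
$$

where $p\ge1$, $1\le\ell\le d$, and $\operatorname{vol}(\mathbf x):=\det(\mathbf x'\mathbf x)^{1/2}$ for a matrix $\mathbf x=(x_1\dots x_\ell)$. For $p=1$, this family connects the spatial median to the median of Oja (1983). The choice $\ell=d$ gives affine equivariance. If $f(z)\propto\exp(-\|z\|^p/2)$ with $p>1$, it gives an estimator that is efficient at every $\Sigma$, although $\Sigma$ is never estimated. Smaller values of $\ell$ are cheaper, and Dürre and Paindaveine suggest that little is lost when $\ell$ is close to $d$.

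The cost of a small order has mainly been studied for the spatial median. Its efficiency deteriorates away from sphericity; see Brown (1983) and Niinimaa and Oja (1995). Magyar and Tyler (2011) showed that sphericity is its most favourable case and that an affine-equivariant version dominates it. For intermediate $\ell$, the explicit efficiencies in Paindaveine (2022) and Dürre and Paindaveine (2022) concern spherical distributions, at which $\ell$ has no effect. Godichon-Baggioni and Sallé (2026) compare recursive and offline versions of the estimators with $p=1$ at a fixed order. The lower bounds of Chen and Cherapanamjeri (2023) concern a different question, namely finite-sample mean estimation under heavy tails or contamination. To our knowledge, no result says how much could be gained by replacing the simplex volume in (1.1) with another kernel of the same order.

In this work, we consider estimating equations

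$$
U_n(\mu):=\binom n\ell^{-1}\sum_{i_1<\dots<i_\ell}\psi(X_{i_1}-\mu,\dots,X_{i_\ell}-\mu)=0.\tag{1.2}
$$

The kernel $\psi$ is orthogonally equivariant and may be tailored to $f$, but not to $\Sigma$. Let $J(\psi)$ be the reciprocal of the largest standardized asymptotic variance over all scatter matrices and directions. Let $\mathcal I_k$ be the Fisher information for one location coordinate in the $k$-dimensional marginal of $f$. Full efficiency means that $J(\psi)=\mathcal I_d$. Assuming that $f$ is positive, with finite variance and Fisher information, we prove that, for $\ell<d$,

$$
\sup_\psi J(\psi)=\mathcal I_{\ell-3},\tag{1.3}
$$

where the supremum is over kernels with bounded weights and a uniformly positive slope. For such kernels, the dimensions beyond $\ell-3$ contribute nothing in the worst case.

The weights in (1.1) are in general unbounded. We therefore also treat nondegenerate kernels whose weights grow polynomially at infinity and at most like $\operatorname{vol}^{-\gamma}$, $\gamma<1$, near flat simplices. Under the corresponding moment condition, these satisfy $J(\psi)\le\mathcal I_{\ell-2}$. For $\ell\ge3$, equality occurs at some densities. More singular kernels can do better, and we quantify by how much. For (1.1) itself, we obtain the worst-case loss in closed form.

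The paper is organized as follows. Section 2 defines the information of a kernel and the numbers $\mathcal I_k$. Section 3 gives the bounds and the kernels approaching them. Section 4 treats the estimators (1.1), and Section 5 discusses the scope of the results. Proofs are in the Appendix.

We use the following notation. The vectors $Z,Z_1,Z_2,\dots$ are independent with density $f$, and $\mathbf Z:=(Z_1\dots Z_\ell)$. We write $z^{(j)}$ for the $j$th coordinate of $z$ and $z^{[m]}$ for its first $m$ coordinates. Likewise, $\mathbf Z^{[m]}$ collects the first $m$ rows of $\mathbf Z$. The matrix $\mathbf x_{-i}$ is $\mathbf x$ without its $i$th column. A Gaussian matrix has independent standard normal entries. The values of the positive constants $c$ and $C$ may change from line to line.

## 2. Kernels and their information

Throughout, $d\ge2$ and the following assumption is in force.

**Assumption (A).** The density $f$ is spherically symmetric and almost everywhere positive, $\mathrm E\|Z\|^2<\infty$, and $f^{1/2}$ has a square-integrable weak gradient.

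We put $\varphi:=-\nabla f/f$ and $\mathcal I_d:=\mathrm E[\varphi_1^2(Z)]$.

### 2.1. Estimating equations of order $\ell$

A *kernel of order $\ell$* is a measurable $\mathbb R^d$-valued map $\psi$ on the $d\times\ell$ matrices of rank $\ell$ such that:

- $\psi$ is symmetric in the columns;
- $\psi(O\mathbf x)=O\psi(\mathbf x)$ for every orthogonal $O$;
- $\mathrm E\|\psi(\Sigma^{1/2}\mathbf Z)\|^2<\infty$ for every positive definite $\Sigma$.

An orthogonal map that fixes the columns of $\mathbf x$ also fixes $\psi(\mathbf x)$. Hence

$$
\psi(\mathbf x)=\sum_{i=1}^\ell a_i(\mathbf x)\,x_i .
$$

The *weights* $a_i$ depend only on the Gram matrix $G=\mathbf x'\mathbf x$, and we also write them as $a_i[G]$. Define

$$
T_\Sigma(z):=\Sigma^{-1/2}\,\mathrm E\big[\psi(\Sigma^{1/2}z,\Sigma^{1/2}Z_2,\dots,\Sigma^{1/2}Z_\ell)\big].
$$

By equivariance, it suffices to consider diagonal $\Sigma$. The coordinate $T_{\Sigma,j}$ is then odd in $z^{(j)}$ and even in the other coordinates. We set

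$$
b_j(\Sigma):=\mathrm E[T_{\Sigma,j}(Z)\varphi_j(Z)],\qquad
J_j(\psi,\Sigma):=\frac{b_j^2(\Sigma)}{\mathrm E[T_{\Sigma,j}^2(Z)]},\qquad
J(\psi):=\inf_{\Sigma}\min_jJ_j(\psi,\Sigma),
$$

with $0/0:=0$. Thus $J_j$ is an information in the sense of Godambe (1960). The next result, which uses standard arguments, gives its statistical meaning.

**Proposition 2.1.** *Let $\psi$ be a kernel and let $\Sigma$ be diagonal, with $b_j(\Sigma)\ne0$ for all $j$. Write $J_j=J_j(\psi,\Sigma)$.*

*(i) If $\hat\mu_n$ is translation-equivariant and $\sqrt n(\hat\mu_n-\mu)=Mn^{-1/2}\sum_iT_\Sigma(Z_i)+o_{\mathrm P}(1)$ for some matrix $M$, then*

$$
\sqrt n\,\Sigma^{-1/2}(\hat\mu_n-\mu)\to_{\mathcal D}\mathcal N_d\big(0,\operatorname{diag}(J_1^{-1},\dots,J_d^{-1})\big).\tag{2.1}
$$

*(ii) There is a one-step estimator, computed from $U_n$ and the sample mean only, that satisfies (2.1).*

*(iii) Under $\mu=n^{-1/2}\Sigma^{1/2}\tau$, the chi-square test of $\mu=0$ based on a consistently studentized $U_n(0)$ has asymptotic noncentrality parameter $\sum_jJ_j\tau_j^2$.*

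The ratio $J(\psi)/\mathcal I_d$ is therefore the efficiency that $\psi$ guarantees, for estimation as well as for testing.

### 2.2. Marginal information

For $0\le m<d$, let

$$
w_m(y):=\frac1{\mathrm E[(Z^{(d)})^2\mid Z^{[m]}=y]},\qquad \mathcal I_{m-2}:=\mathrm E[w_m(Z^{[m]})].\tag{2.2}
$$

The function $w_m$ is the best weight for averaging one coordinate when $m$ other coordinates are observed. In particular, $\mathcal I_{-2}=1/\mathrm E[(Z^{(d)})^2]$ is the information of the sample mean. Part (i) below justifies the notation.

**Proposition 2.2.** *Let $0\le m<d$.*

*(i) If $m\ge3$, then $\mathcal I_{m-2}$ is the Fisher information for one location coordinate in the distribution of $Z^{[m-2]}$.*

*(ii) For every $d\times m$ matrix $Q$ with orthonormal columns and every $j$,*

$$
\mathrm E\big[\{\varphi_j(Z)-Z^{(j)}w_m(Q'Z)\}^2\big]=\mathcal I_d-\mathcal I_{m-2}.\tag{2.3}
$$

*(iii) We have $\mathcal I_{-2}\le\mathcal I_{-1}\le\dots\le\mathcal I_{d-3}\le\mathcal I_d$. The last inequality is strict unless $f$ is Gaussian.*

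The right-hand side of (2.3) does not depend on the angle between the $j$th axis and the range of $Q$. We may therefore average over $Q$ with a distribution that depends on the unknown $\Sigma$. All our constructions rely on this fact.

## 3. Information bounds

### 3.1. Well-conditioned kernels

Let $\mathcal W_\ell$ be the class of kernels of order $\ell$ that have bounded weights and satisfy $\inf_{\Sigma}\min_jb_j(\Sigma)>0$. The asymptotic slope of $-U_n$ is $\ell\operatorname{diag}(b_j(\Sigma))$, so the second condition says that this slope is uniformly positive. Our main result is the following.

**Theorem 3.1.** *For $1\le\ell<d$,*

$$
\sup_{\psi\in\mathcal W_\ell}J(\psi)=\mathcal I_{\ell-3}.
$$

For $\ell=1$, the sample mean attains the supremum. For $\ell\ge2$, the supremum is approached by the scale-invariant weights

$$
a_i(\mathbf x)=\mathrm E\big[\kappa\big(\|(V'\mathbf x_{-i})^{-1}V'x_i\|\big)\big],\tag{3.1}
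$$

where $V$ is a $d\times(\ell-1)$ Gaussian matrix and $\kappa$ is a step function depending on $f$. In (3.1), the $\ell$ observations are projected at random to dimension $\ell-1$, and each is then expressed in the basis formed by the others. Data-based coordinates of this type, without the projection, go back to Chaudhuri and Sengupta (1993).

For the $t$ distribution with $\nu>2$ degrees of freedom, $w_m(y)=(\nu+m-2)/(\nu+\|y\|^2)$ and $\mathcal I_k=(\nu+k)/(\nu+k+2)$. The minimax efficiency over $\mathcal W_\ell$ is thus

$$
\frac{(\nu+\ell-3)(\nu+d+2)}{(\nu+\ell-1)(\nu+d)}.
$$

As $d\to\infty$, this tends to $1-2/(\nu+\ell-1)$. For fixed $\nu$ and small $\eta$, an order of about $2/\eta$ is therefore necessary and sufficient, within $\mathcal W_\ell$, to guarantee efficiency $1-\eta$ in all large dimensions.

### 3.2. Kernels with unbounded weights

Fix an integer $k\ge0$ such that $m:=\ell+k<d$, and let $\mathbf Y=(Y_1\dots Y_\ell):=\mathbf Z^{[m]}$. We denote as $\mathcal K_{\ell,k}$ the class of kernels of order $\ell$ that satisfy two conditions.

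**(G) Growth.** For some $\gamma\in[0,k+1)$ and $q\ge0$ with $\mathrm E[\|Z\|^{-2\gamma}(1+\|Z\|)^{2q+2}]<\infty$,

$$
|a_i(\mathbf x)|\le C\operatorname{vol}^{-\gamma}(\mathbf x)\prod_{r=1}^\ell(1+\|x_r\|)^q.
$$

**(N) Nondegeneracy.** For at least one positive definite $m\times m$ matrix $\Lambda$, the variable $h_\Lambda(Y_1):=\mathrm E\big[a_1[\mathbf Y'\Lambda\mathbf Y]\mid Y_1\big]$ is not almost surely zero.

The proof of Theorem 3.1 shows that $\mathcal W_\ell\subset\mathcal K_{\ell,0}$. The following result provides further examples.

**Proposition 3.1.** *Assume that $f$ is bounded and has moments of all orders. Let $\psi$ be a kernel of order $\ell$ such that $\sum_ia_i\ge0$, with strict inequality on a set of positive measure.*

*(i) If $\ell<d$ and $\|\psi(\mathbf x)-\psi(\mathbf y)\|\le C(1+\|\mathbf x\|+\|\mathbf y\|)^C\|\mathbf x-\mathbf y\|^\eta$ for some $\eta\in(0,1]$, then $\psi\in\mathcal K_{\ell,0}$.*

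*(ii) If $\ell<d-1$ and $\|\psi(\mathbf x)\|\le C(1+\|\mathbf x\|)^C$, then $\psi\in\mathcal K_{\ell,1}$.*

*The condition on $\sum_ia_i$ holds when $\psi$ is minus the gradient in $\mu$ of an orthogonally invariant loss $\rho(x_1-\mu,\dots,x_\ell-\mu)$ that is convex in $\mu$, provided that projecting $\mu$ onto the affine hull of the $x_i$ strictly reduces the loss on a set of positive measure.*

For such densities, the kernels of (1.1) with $p>1$ and $\ell<d$ also belong to $\mathcal K_{\ell,0}$. Indeed, their vector of weights is $p\operatorname{vol}^p(\mathbf x)\,G^{-1}\mathbf 1$, which has a positive sum and is bounded by a polynomial times $\operatorname{vol}^{p-2}(\mathbf x)$.

**Theorem 3.2.** *Let $\ell\ge1$, $k\ge0$ and $\ell+k<d$.*

*(i) Every $\psi\in\mathcal K_{\ell,k}$ satisfies $J(\psi)\le\mathcal I_{\ell+k-2}$. In particular, if $f$ is not Gaussian, no such kernel is efficient at every $\Sigma$.*

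*(ii) If $k\ge1$, assume further that $\ell\ge2$, that $\ell+2k\le d$ and that $f$ is bounded. Then*

$$
\sup_{\psi\in\mathcal K_{\ell,k}}J(\psi)\ge\mathcal I_{\ell+k-3}.
$$

For $k\ge1$, part (ii) uses the weights

$$
a_i(\mathbf x)=\int_{\mathbb R^{\ell-1}}\frac{\kappa(\|t\|)}{\|x_i-\mathbf x_{-i}t\|^{\ell+k-1}}\,dt,\tag{3.2}
$$

with $\kappa$ bounded and compactly supported in $(0,\infty)$. Within the stated range, one unit of singularity is thus worth one unit of order, up to a single dimension overall. In particular, the bound $\mathcal I_{\ell-2}$ is false without a restriction on singularities: take a $t$ distribution, $\ell=k=2$ and $d\ge6$.

The next result shows that, for $k=0$, the upper bound cannot be lowered in general.

**Theorem 3.3.** *Let $3\le\ell<d$ and $1<p<2$. There is a normal scale mixture $f$ satisfying (A) whose $(\ell-2)$-dimensional marginal density is proportional to $\exp(-\|y\|^p/2)$. At this density, the kernel*

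$$
\psi(\mathbf x)=\operatorname{vol}^{p-2}(\mathbf x)\,(x_1+\dots+x_\ell)\tag{3.3}
$$

*belongs to $\mathcal K_{\ell,0}$ and satisfies $J(\psi)=\mathcal I_{\ell-2}$. It is therefore exactly minimax in $\mathcal K_{\ell,0}$.*

## 4. The simplex-based estimators

The kernel of (1.1) is $\psi^{p,\ell}(\mathbf x):=\sum_i\nabla_{x_i}\operatorname{vol}^p(\mathbf x)$. The Bahadur representation in Theorem 2.5 of Dürre and Paindaveine (2022) has the form required in Proposition 2.1(i). Whenever it applies,

$$
r_j(\Sigma):=\frac{J_j(\psi^{p,d},\Sigma)}{J_j(\psi^{p,\ell},\Sigma)}
$$

is the factor by which the asymptotic variance along the $j$th principal axis grows when the order is lowered from $d$ to $\ell$. Define

$$
u_\ell:=\frac{\Gamma(\frac{\ell+2}2)\Gamma(\frac{\ell+2p-2}2)}{\Gamma^2(\frac{\ell+p}2)}
\qquad\text{and, for }\ell+2p>4,\qquad
v_\ell:=u_\ell\Big(1+\frac{3(p-2)^2}{(\ell+2)(\ell+2p-4)}\Big).
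$$

**Theorem 4.1.** *Let $p\ge1$, $1\le\ell<d$ and $\mathrm E\|Z\|^{2p}<\infty$. Then $r_j(\Sigma)\ge1$, and $r_j(\Sigma)$ does not depend on $f$. If $\ell+2p\le4$, then $\sup_\Sigma\max_jr_j(\Sigma)=\infty$. If $\ell+2p>4$, then*

$$
\sup_\Sigma\max_jr_j(\Sigma)=\frac{v_\ell}{u_d}
\qquad\text{and}\qquad
\sup_\Sigma\sum_{j=1}^dr_j(\Sigma)=\frac{\ell u_\ell+(d-\ell)v_\ell}{u_d}.
$$

The last expression, divided by $d$, is the worst-case inflation of the asymptotic Mahalanobis risk. The inequality $r_j\ge1$ extends the comparison of Magyar and Tyler (2011) to all $(p,\ell)$. It confirms a dominance that Dürre and Paindaveine (2022) illustrated by simulation.

For fixed $p$, we have $u_\ell=1+(p-2)^2/(2\ell)+O(\ell^{-2})$. The choice $\ell=d-1$ therefore loses only a fraction $O(d^{-2})$ of efficiency, uniformly in $\Sigma$. In small dimensions, the loss can be severe. For $d=3$ and $\ell=2$, the worst-case relative efficiency is about $0.52$ for $p=1.25$, and it is zero for $p=1$. Our least favourable sequences have exactly $\ell$ dominant eigenvalues, whereas the elliptical estimation experiment of Dürre and Paindaveine (2022), in which $\ell=2$ did well, had only one. Table 1 gives further values.

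**Table 1.** *Worst-case efficiencies for $d=10$. The first two rows are relative to the information bound at the $t_3$ distribution. The last two are relative to $\psi^{p,d}$, at any density covered by Theorem 4.1.*

| $\ell$ | 1 | 2 | 3 | 4 | 5 | 7 | 9 |
|---|---|---|---|---|---|---|---|
| Supremum over $\mathcal W_\ell$ | 0.385 | 0.577 | 0.692 | 0.769 | 0.824 | 0.897 | 0.944 |
| Upper bound over $\mathcal K_{\ell,0}$ | 0.577 | 0.692 | 0.769 | 0.824 | 0.865 | 0.923 | 0.962 |
| $\psi^{p,\ell}$ with $p=1$ | 0 | 0 | 0.558 | 0.743 | 0.833 | 0.918 | 0.957 |
| $\psi^{p,\ell}$ with $p=4$ | 0.389 | 0.519 | 0.621 | 0.700 | 0.762 | 0.851 | 0.911 |

## 5. Final comments

The bounds have a simple explanation. When $\Sigma$ has $\ell$ dominant eigenvalues, the Gram matrix of $\ell$ observations barely depends on the remaining coordinates. Along those coordinates, a kernel in $\mathcal K_{\ell,0}$ acts as a weighted mean whose weights depend on $\ell$ coordinates only. By (2.2), the best such mean has information $\mathcal I_{\ell-2}$. A well-conditioned kernel loses one more dimension because it cannot know the scale of the $\ell$th coordinate.

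The results concern a single equation in $\mu$. They do not restrict procedures that also estimate $\Sigma$, such as that of Hettmansperger and Randles (2002). The limit in $n$ is taken before the infimum over $\Sigma$, and we make no finite-sample or robustness claim for (3.1)–(3.3). We have not determined the supremum over $\mathcal K_{\ell,k}$ for a general $f$, the supremum over convex losses, or whether (N) can be removed.

## Appendix: Proofs

We will use the following fact repeatedly. For $\ell\le m\le d$,

$$
\operatorname{vol}(\mathbf Z^{[m]})=D\prod_{i=1}^\ell\|Z_i\|,\qquad \mathrm E[D^{-\gamma}]<\infty\ \text{ for }\gamma<m-\ell+1,\tag{A.1}
$$

where $D$ is independent of the norms and has a distribution that does not depend on $f$. The moment bound follows from the Gaussian case, in which the volume is a product of independent chi variables with $m,\dots,m-\ell+1$ degrees of freedom.

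### A.1. Proofs for Section 2

**Proof of Proposition 2.1.** Under (A), the location model is locally asymptotically normal with score $\Sigma^{-1/2}\varphi$. We use contiguity, Le Cam's third lemma and the projection of U-statistics as in van der Vaart (1998, Chapters 6, 7 and 12). Since $\psi$ is odd, it is centered, and

$$
\sqrt n\,U_n(\mu)=\ell\,\Sigma^{1/2}n^{-1/2}\sum_iT_\Sigma(Z_i)+o_{\mathrm P}(1).\tag{A.2}
$$

By parity, $\mathrm E[T_\Sigma T_\Sigma']$ is diagonal and $\mathrm E[T_\Sigma\varphi']=B:=\operatorname{diag}(b_j(\Sigma))$. The third lemma now gives (iii). In (i), it shows that a shift $n^{-1/2}\Sigma^{1/2}\tau$ of the location moves the limit distribution by $MB\tau$. Equivariance forces $MB=\Sigma^{1/2}$, which yields (2.1).

For (ii), let $\mu_n=\mu+n^{-1/2}\tau_n$ with $(\tau_n)$ bounded. We claim that

$$
\sqrt n\{U_n(\mu_n)-U_n(\mu)\}=-\ell B\tau_n+o_{\mathrm P}(1);\tag{A.3}
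$$

see Schick (2001) for related results. By contiguity, the expansion (A.2) written at $\mu_n$ remains valid under $\mu$. It thus suffices to treat the projections.

Approximate $T_\Sigma$ in $L^2(f)$, within $\eta$, by an odd, smooth, compactly supported function. For that function, the analogue of (A.3) follows from a Taylor expansion and an integration by parts, with a slope within $O(\eta)$ of $\ell B$. The normalized sums of the approximation error at $\mu$ and at $\mu_n$ have $L^2$ norm at most $\eta$ under the respective distributions. Using contiguity again and letting $\eta\to0$ proves (A.3).

Let $\tilde\mu_n$ be the sample mean rounded to the grid $n^{-1/2}\mathbb Z^d$. Let $\hat H$ have columns $\sqrt n\{U_n(\tilde\mu_n)-U_n(\tilde\mu_n+n^{-1/2}e_j)\}$. Only boundedly many grid points lie within $Cn^{-1/2}$ of $\mu$, so (A.3) applies at these random points. Hence $\hat H\to\ell B$ in probability, and $\tilde\mu_n+\hat H^{-1}U_n(\tilde\mu_n)$ satisfies (2.1). □

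**Proof of Proposition 2.2.** Write $Y=Z^{[m]}$ and $w=w_m$. For $j>m$, an integration by parts in $z^{(j)}$ gives

$$
\mathrm E[Z^{(j)}\varphi_j(Z)\mid Y]=1.\tag{A.4}
$$

With $\tilde w=\min(w,s)$, the Cauchy–Schwarz inequality then yields

$$
(\mathrm E\tilde w)^2\le\mathcal I_d\,\mathrm E[\tilde w^2/w]\le\mathcal I_d\,\mathrm E\tilde w .
$$

Letting $s\to\infty$ shows that $\mathrm Ew\le\mathcal I_d<\infty$.

For $m\ge1$, write the density of $Y$ as $g_m(\|y\|^2/2)$. Put $g=g_m$ and $\bar g(t)=\int_t^\infty g$. Tonelli's theorem gives the classical relations

$$
\bar g(t)=\int_{\mathbb R}s^2g_{m+1}(t+s^2/2)\,ds,\qquad g_{m-2}=2\pi\bar g\quad(m\ge3);
$$

see Fang, Kotz and Ng (1990) for such marginal calculations. Thus $w=g/\bar g$, evaluated at $\|y\|^2/2$. With $F:=g^2/\bar g$, we have $\mathrm Ew=\int_{\mathbb R^m}F(\|y\|^2/2)\,dy$.

(i) The Fisher information of $Z^{[m-2]}$ is $2\pi\int_{\mathbb R^{m-2}}(x^{(1)})^2F(\|x\|^2/2)\,dx$. The area of the unit sphere of $\mathbb R^m$ is $2\pi/(m-2)$ times that of the unit sphere of $\mathbb R^{m-2}$. In polar coordinates, the two integrals therefore agree.

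(ii) First take $Q=(I_m,0)'$. For $j>m$, expanding the square and using (A.4) gives (2.3).

Let $j\le m$. The density of $Y$ has an integrable weak gradient, so $g$ is locally absolutely continuous on $(0,\infty)$ and $\mathrm E[\varphi_j\mid Y]=-Y^{(j)}g'/g$. Moreover, $F'=2wg'+w^2g$. On the annulus $\mathcal A=\{s<\|y\|<t\}$, we obtain

$$
\begin{aligned}
\mathrm E\big[\{2Z^{(j)}\varphi_jw-(Z^{(j)})^2w^2\}\mathbb I_{\mathcal A}(Y)\big]
&=-\int_{\mathcal A}y^{(j)}\,\partial_j\{F(\|y\|^2/2)\}\,dy\\
&=\mathrm E[w\,\mathbb I_{\mathcal A}(Y)]-c\,\big[r^mF(r^2/2)\big]_{r=s}^{r=t}.
\end{aligned}
$$

Since $\int_0^\infty r^{m-1}F(r^2/2)\,dr<\infty$, the boundary terms vanish along suitable sequences $s\downarrow0$ and $t\uparrow\infty$. Monotone convergence, applied to $(\varphi_j-Z^{(j)}w)^2\mathbb I_{\mathcal A}$, gives (2.3).

By parity, the coordinates of $\varphi(Z)-Zw(Y)$ are uncorrelated. Its covariance matrix is thus $(\mathcal I_d-\mathcal I_{m-2})I_d$, and a rotation gives the result for any $Q$.

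(iii) Monotonicity follows from the conditional Jensen inequality. If $\mathcal I_{d-3}=\mathcal I_d$, then $\varphi(z)=z\,w_{d-1}(z^{[d-1]})$ almost everywhere. So $w_{d-1}(z^{[d-1]})$ is a function both of $\|z\|$ and of $\|z^{[d-1]}\|$. It must be constant, and $f$ is Gaussian. □

### A.2. The upper bounds

For a function $h$ of the first $m<d$ coordinates, let $\|h\|_*^2:=\mathrm E[(Z^{(d)})^2h^2]=\mathrm E[h^2/w_m]$. The Cauchy–Schwarz inequality gives

$$
|\mathrm Eh|\le\mathcal I_{m-2}^{1/2}\,\|h\|_*.\tag{A.5}
$$

**Lemma A.1.** *Let $\psi$ satisfy (G), with $m=\ell+k<d$. Fix a positive definite $\Lambda$ and put $\Sigma_\varepsilon=\operatorname{diag}(\Lambda,\varepsilon I_{d-m})$. Then $b_d(\Sigma_\varepsilon)\to\mathrm Eh_\Lambda$ as $\varepsilon\downarrow0$. If $J(\psi)>0$, then also*

$$
J(\psi)^{1/2}\|h_\Lambda\|_*\le|\mathrm Eh_\Lambda|<\infty.\tag{A.6}
$$

**Proof.** A rotation of the first $m$ coordinates makes $\Lambda$ diagonal without changing $b_d$ or $J_d$. Hence $J_d(\psi,\Sigma_\varepsilon)\ge J(\psi)$.

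Let $\mathbf B$ collect the last $d-m$ rows of $\mathbf Z$. Put

$$
G_\varepsilon:=\mathbf Y'\Lambda\mathbf Y+\varepsilon\mathbf B'\mathbf B,\qquad
S_\varepsilon:=\sum_ia_i[G_\varepsilon]Z_i^{(d)},
$$

so that $T_{\Sigma_\varepsilon,d}(Z_1)=\mathrm E[S_\varepsilon\mid Z_1]$.

Given $\mathbf B$, the matrix $G_0$ has a density on the symmetric matrices, because $m\ge\ell$, and $G_\varepsilon$ is a translate of $G_0$. Small translates of a measurable function converge to that function locally in measure. Therefore $S_\varepsilon\to S_0$ in probability, with no continuity assumption on the weights.

Since $\det G_\varepsilon\ge\det G_0$, condition (G) gives, for $\varepsilon\le1$,

$$
|S_\varepsilon|\le C\operatorname{vol}^{-\gamma}(\mathbf Y)\prod_r(1+\|Z_r\|)^{q+1}.
$$

This bound remains integrable after multiplication by $1+\|\varphi(Z_1)\|$. To see this, use (A.1), note that $\|\varphi(Z_1)\|$ depends only on $\|Z_1\|$, and apply the Cauchy–Schwarz inequality to the radial factor.

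For $i\ge2$, changing the sign of $Z_i^{(d)}$ leaves $G_0$ unchanged. Hence $\mathrm E[S_0\mid Z_1]=Z_1^{(d)}h_\Lambda(Y_1)$. Dominated convergence and (A.4) now give $b_d(\Sigma_\varepsilon)\to\mathrm Eh_\Lambda$, and $T_{\Sigma_\varepsilon,d}(Z_1)\to Z_1^{(d)}h_\Lambda(Y_1)$ in $L^1$. By Fatou's lemma, $\liminf\mathrm E[T_{\Sigma_\varepsilon,d}^2]\ge\|h_\Lambda\|_*^2$. Passing to the limit in $J(\psi)\mathrm E[T^2_{\Sigma_\varepsilon,d}]\le b_d^2(\Sigma_\varepsilon)$ proves (A.6). □

**Proof of Theorem 3.2(i).** We may assume that $J(\psi)>0$. By (N), we can choose $\Lambda$ with $\|h_\Lambda\|_*>0$. Then (A.5) and (A.6) give $J(\psi)\le\mathcal I_{m-2}$. The last claim follows from Proposition 2.2(iii). □

**Proof of the upper bound in Theorem 3.1.** We use an averaging argument of Hunt–Stein type; see Lehmann and Romano (2005, Chapter 8).

Let $\psi\in\mathcal W_\ell$ with $J:=J(\psi)>0$, and let $c_0:=\inf_\Sigma\min_jb_j(\Sigma)$. Apply Lemma A.1 with $m=\ell$ and $\gamma=q=0$. For every $\Lambda$,

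$$
\mathrm Eh_\Lambda\ge\max\big(c_0,\ J^{1/2}\|h_\Lambda\|_*\big).\tag{A.7}
$$

In particular, (N) holds.

For $s>0$, let $v$ be standard normal in $\mathbb R^{\ell-1}$. Independently, let $t$ have a symmetric distribution with $-\log|t|$ uniform on $[s,2s]$. Put

$$
A:=\begin{pmatrix}I_{\ell-1}&0\\ v'&t\end{pmatrix},\qquad
\alpha_s(\mathbf Y):=\mathrm E_{v,t}\,a_1[(A\mathbf Y)'(A\mathbf Y)],\qquad
h_s:=\mathrm E[\alpha_s\mid Y_1].
$$

Since $h_s$ is an average of the functions $h_{A'A}$, Minkowski's inequality shows that it satisfies (A.7).

Let $\mathbf Y_0$ collect the first $\ell-1$ rows of $\mathbf Y$, and let $\mathbf n$ be a unit vector orthogonal to these rows. The last row of $\mathbf Y$ is $u'\mathbf Y_0+\lambda\mathbf n'$, with $\lambda\ne0$ almost surely. The last row of $A\mathbf Y$ is then $(v+tu)'\mathbf Y_0+t\lambda\mathbf n'$.

Define $\bar\alpha_s$ as $\alpha_s$, but with this row replaced by $v'\mathbf Y_0+t\mathbf n'$. Since $t$ is symmetric, $\bar\alpha_s$ depends on $\mathbf Y_0$ only. The total variation distance between the distributions of $(v+tu,t\lambda)$ and $(v,t)$ is at most

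$$
e^{-s}\|u\|+\big|\log|\lambda|\big|/s .
$$

Because $a_1$ is bounded, $\alpha_s-\bar\alpha_s\to0$ boundedly and almost surely as $s\to\infty$. Hence $\bar h_s:=\mathrm E[\bar\alpha_s\mid Y_1]$ satisfies $\mathrm E|h_s-\bar h_s|+\|h_s-\bar h_s\|_*\to0$.

The function $\bar h_s$ depends only on the first $\ell-1$ coordinates of $Y_1$. By (A.5) with $m=\ell-1$,

$$
J^{1/2}\|h_s\|_*\le\mathrm Eh_s\le\mathcal I_{\ell-3}^{1/2}\|h_s\|_*+o(1).
$$

Finally, (A.5) and (A.7) give $\|h_s\|_*\ge c_0\mathcal I_{\ell-2}^{-1/2}$. Dividing by $\|h_s\|_*$ shows that $J\le\mathcal I_{\ell-3}$. □

**Proof of Proposition 3.1.** Let $\sigma$ be a singular value of $\mathbf x$, with left singular vector $u$, and put $O=I_d-2uu'$. Then

$$
2|u'\psi(\mathbf x)|=\|\psi(\mathbf x)-\psi(O\mathbf x)\|,\qquad\|\mathbf x-O\mathbf x\|=2\sigma .
$$

The coordinates of the weight vector in the right singular basis are the numbers $u'\psi(\mathbf x)/\sigma$. In case (i), the weights are thus bounded by a polynomial times $\sigma_{\min}^{\eta-1}$. In case (ii), the same holds with $\eta=0$. Since $\sigma_{\min}\ge\operatorname{vol}(\mathbf x)/\|\mathbf x\|^{\ell-1}$, (G) holds with $\gamma=1-\eta$. The required negative moment is finite because $f$ is bounded and $2\gamma<d$.

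The distribution of $\mathbf Y'\mathbf Y$ is equivalent to Lebesgue measure on the positive definite matrices. Hence $\ell\,\mathrm Eh_{I_m}=\mathrm E\sum_ia_i[\mathbf Y'\mathbf Y]>0$, which gives (N).

For the last claim, let $x_*\neq0$ be the projection of the origin onto the affine hull of the $x_i$. The function $t\mapsto\rho(x_1-tx_*,\dots,x_\ell-tx_*)$ is convex, and it is symmetric about $t=1$ by orthogonal invariance. Its derivative at zero is $-x_*'\psi(\mathbf x)=-\|x_*\|^2\sum_ia_i$. This derivative is nonpositive, and it is negative when the value at one is smaller than the value at zero. □

### A.3. The constructions

**Lemma A.2.** *Let $m<d$, let $h$ be a radial function on $\mathbb R^m$, and put*

$$
\delta^2:=\mathrm E\big[\|Z\|^2(h-w_m)^2(Z^{[m]})\big],\qquad
\mathcal I(\delta):=\mathcal I_d-\big\{(\mathcal I_d-\mathcal I_{m-2})^{1/2}+\delta\big\}^2 .
$$

*Assume that, for every $\Sigma$,*

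$$
T_\Sigma(z)=c_\Sigma\,z\int h(Q'z)\,\nu_\Sigma(dQ),\tag{A.8}
$$

*where $c_\Sigma>0$ and $\nu_\Sigma$ is a probability measure on the $d\times m$ matrices with orthonormal columns. Then $J(\psi)\ge\mathcal I(\delta)$ and $2b_j(\Sigma)\ge c_\Sigma\mathcal I(\delta)$ for all $j$ and $\Sigma$.*

**Proof.** By (2.3) and Minkowski's inequality, $\mathrm E[(\varphi_j-T_{\Sigma,j}/c_\Sigma)^2]\le\mathcal I_d-\mathcal I(\delta)$. Equivalently,

$$
2b_j/c_\Sigma-\mathrm E[T_{\Sigma,j}^2]/c_\Sigma^2\ge\mathcal I(\delta).
$$

The left-hand side is at most $J_j$, and it is at most $2b_j/c_\Sigma$. □

The next lemma is a Wiener-type density statement.

**Lemma A.3.** *Let $1\le m<d$ and let $\xi$ be a positive random variable with $\mathrm E\xi<\infty$. The quantity $\delta$ in Lemma A.2 can be made arbitrarily small by taking for $h$ a finite linear combination of the functions $y\mapsto\mathrm P[\|y\|<t\xi]$, $t>0$.*

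**Proof.** Consider the finite measure $\omega(\cdot)=\mathrm E[\|Z\|^2\mathbb I[\|Z^{[m]}\|\in\cdot\,]]$ on $(0,\infty)$. By (2.3), the radial profile of $w_m$ belongs to $L^2(\omega)$. It suffices to show that any $u\in L^2(\omega)$ orthogonal to all the functions $r\mapsto\mathrm P[r/\xi<t]$ vanishes.

For such a $u$, the multiplicative convolution of $u\,d\omega$ with the distribution of $1/\xi$ is zero. Therefore

$$
\mathrm E[\xi^{-is}]\int r^{is}u(r)\,\omega(dr)=0\qquad\text{for all real }s .
$$

The map $\zeta\mapsto\mathrm E[\xi^\zeta]$ is continuous on the strip $0\le\operatorname{Re}\zeta\le1$, holomorphic inside it, and not identically zero. By the reflection principle, it cannot vanish on a segment of the imaginary axis. The integral thus vanishes for a dense set of $s$, hence for all $s$. So $u=0$. □

In (3.1)–(3.3), each weight is even in each column. The terms $i\ge2$ therefore contribute nothing to $T_\Sigma$, and

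$$
T_\Sigma(z)=z\,\mathrm E\big[a_1(\Sigma^{1/2}z,\Sigma^{1/2}Z_2,\dots,\Sigma^{1/2}Z_\ell)\big].\tag{A.9}
$$

For a $d\times m$ Gaussian matrix $V$, we write $\Sigma^{1/2}V=QR$, where $Q$ has orthonormal columns and $R$ is an invertible $m\times m$ matrix.

**Proof of the lower bound in Theorem 3.1, and of Theorem 3.2(ii) for $k=0$.** For $\ell=1$, take $\psi(x)=x$. For $\ell\ge2$, put $m=\ell-1$ and use (3.1), whose weights are bounded. At $\mathbf x=\Sigma^{1/2}(z,\mathbf Z_{-1})$, the matrix $R$ cancels:

$$
(V'\mathbf x_{-1})^{-1}V'x_1=(Q'\mathbf Z_{-1})^{-1}Q'z .
$$

Given $V$, the matrix $Q'\mathbf Z_{-1}$ is distributed as $M:=\mathbf Z_{-1}^{[m]}$. By spherical symmetry, $\|M^{-1}y\|$ is distributed as $\|y\|/\xi$, where $\xi:=1/\|M^{-1}e_1\|\le\|M\|$ is integrable.

Hence (A.8) holds with $c_\Sigma=1$ and $h(y)=\mathrm E\kappa(\|y\|/\xi)$. By Lemma A.3, a step function $\kappa$ makes $\delta$ arbitrarily small. Since $\mathcal I(\delta)\to\mathcal I_{\ell-3}>0$ as $\delta\to0$, Lemma A.2 shows that these kernels belong to $\mathcal W_\ell$ for small $\delta$, and that their information approaches $\mathcal I_{\ell-3}$. □

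**Proof of Theorem 3.2(ii) for $k\ge1$.** Put $m=\ell+k-1$, so that $2\le m\le d-2$, and use (3.2). Integrating over the span of $\mathbf x_{-1}$ gives

$$
\int_{\mathbb R^{\ell-1}}\|x_1-\mathbf x_{-1}t\|^{-m}dt=C\operatorname{vol}^{-k}(\mathbf x)\operatorname{vol}^{k-1}(\mathbf x_{-1}).
$$

Since $f$ is bounded and $2k<d$, (G) holds with $\gamma=k$ and $q=k-1$. Since $2k<d-\ell+1$, (A.1) shows that $\psi$ is square-integrable.

Let $W:=\mathbf Z_{-1}\theta$, with $\theta$ independent and uniform on the unit sphere of $\mathbb R^{\ell-1}$. This vector has a bounded spherical density, with radial profile $f_W$ say. The density of $W^{[m]}$ is

$$
g(y)=c\int_{\|y\|}^\infty f_W(r)\,r\,(r^2-\|y\|^2)^{(d-m-2)/2}\,dr .
$$

It is bounded, continuous and radially nonincreasing. Thus $g(y)=g(0)\mathrm P[\|y\|<\xi]$ for a positive variable $\xi$, and $\mathrm E\xi^m<\infty$ because $g$ is integrable.

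Let $\phi_\eta$ be the $\mathcal N_m(0,\eta^2I_m)$ density. Then $(\|x\|^2+\eta^2)^{-m/2}=(2\pi)^{m/2}\mathrm E\phi_\eta(V'x)$. Take $x=\Sigma^{1/2}(z-sW)$ with $s>0$, integrate over $W$, and let $\eta\downarrow0$. Since $g$ is bounded and continuous and $\mathrm E|\det R|^{-1}<\infty$, we obtain

$$
\mathrm E\|\Sigma^{1/2}(z-sW)\|^{-m}=(2\pi)^{m/2}s^{-m}\,\mathrm E\big[|\det R|^{-1}g(Q'z/s)\big].\tag{A.10}
$$

Polar coordinates in (3.2), together with (A.9), now give (A.8) with

$$
h(y)=\int_0^\infty\kappa(s)s^{\ell-2-m}g(y/s)\,ds .
$$

By concentrating $\kappa$ near finitely many points, these functions approximate, boundedly and pointwise, any linear combination of the functions $g(\cdot/s)$. Lemmas A.2 and A.3 thus give kernels with $J(\psi)\ge\mathcal I(\delta)$ for arbitrarily small $\delta$, and $\mathcal I(\delta)\to\mathcal I_{m-2}=\mathcal I_{\ell+k-3}$.

It remains to check (N). The proof of (A.10) also applies to the marginals of dimension $m+1=\ell+k$, where $\mathrm E|\det R|^{-1}$ is still finite. It shows that $\mathrm Eh_{I_{m+1}}=c\,\mathrm Eh(Z^{[m]})$. By (A.5), $|\mathrm Eh-\mathrm Ew_m|\le\mathcal I_{m-2}^{1/2}\delta$, so this expectation is positive for small $\delta$. □

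We next record a Gaussian projection formula of Cauchy–Kubota type.

**Lemma A.4.** *Let $s>-1$ and $\mathrm E\|Z\|^s<\infty$. Let $V$ be a $d\times\ell$ Gaussian matrix, with $\Sigma^{1/2}V=QR$. Then, for $z\ne0$,*

$$
\mathrm E\operatorname{vol}^s(\Sigma^{1/2}z,\Sigma^{1/2}Z_2,\dots,\Sigma^{1/2}Z_\ell)=c\,\mathrm E\big[|\det R|^s\|Q'z\|^s\big],
$$

*and $\mathrm E|\det R|^s<\infty$.*

**Proof.** Orthogonal invariance gives $\operatorname{vol}^s(\mathbf x)=c\,\mathrm E|\det(V'\mathbf x)|^s$, and $V'\Sigma^{1/2}=R'Q'$. The function $y\mapsto\mathrm E|\det(y,Z_2^{[\ell]},\dots,Z_\ell^{[\ell]})|^s$ is radial and homogeneous of degree $s$, so it equals $c\|y\|^s$. Finiteness follows from (A.1). □

**Proof of Theorem 3.3.** We use the representation of power-exponential functions as normal mixtures (West, 1987). Let $\Pi$ be the positive stable distribution with

$$
\int e^{-\tau r^2/2}\,\Pi(d\tau)=e^{-r^p/2}.
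$$

It has finite moments of every real order below $p/2$. Let $Z=\tau^{-1/2}N$, where $N$ is standard normal and $\tau$ is independent, with distribution proportional to $\tau^{-(\ell-2)/2}\Pi(d\tau)$. Then $Z^{[\ell-2]}$ has the stated density.

We have $\mathrm E\tau^{-1}<\infty$, and $\mathrm E\tau<\infty$ because $\ell+p>4$. Since $\varphi(Z)=\mathrm E[\tau Z\mid Z]$, it follows that $\mathcal I_d\le\mathrm E\tau$ and that (A) holds. Moreover,

$$
w_\ell(y)=\frac{\int\tau e^{-\tau\|y\|^2/2}\,\Pi(d\tau)}{\int e^{-\tau\|y\|^2/2}\,\Pi(d\tau)}=\frac p2\|y\|^{p-2}.
$$

Since $\mathrm E\|Z\|^{-2}<\infty$, the kernel (3.3) satisfies (G) with $\gamma=2-p<1$ and $q=0$. It is square-integrable by (A.1), and it satisfies (N) because its weights are positive. By (A.9) and Lemma A.4 with $s=p-2$, (A.8) holds with $m=\ell$ and $h=w_\ell$. Lemma A.2 gives $J(\psi)\ge\mathcal I_{\ell-2}$, and Theorem 3.2(i) gives the reverse inequality. □

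### A.4. Proof of Theorem 4.1

*Step 1: reduction to the Gaussian case.* The term $\nabla_{x_i}\operatorname{vol}^p$ is odd in $x_i$. For diagonal $\Sigma$, $T_{\Sigma,j}$ is therefore a positive multiple of the $j$th partial derivative of $z\mapsto\mathrm E\operatorname{vol}^p(\Sigma^{1/2}z,\Sigma^{1/2}\mathbf Z_{-1})$. By Lemma A.4, we may take

$$
T_j(z)=\int\partial_j\|P_Lz\|^p\,\nu(dL).\tag{A.11}
$$

Here $P_L$ is the orthogonal projection onto $L$, and $\nu$ is the distribution of the column space of $\Sigma^{1/2}V$, reweighted proportionally to $\Delta:=\det(V'\Sigma V)^{p/2}$.

The function $T_j$ does not depend on $f$ and is homogeneous of degree $p-1$. Separating radius and direction, and integrating by parts in the radius, gives

$$
J_j=\frac{(d+p-2)^2(\mathrm E\|Z\|^{p-2})^2}{\mathrm E\|Z\|^{2p-2}}\cdot\frac{(\mathrm E[T_j(U)U^{(j)}])^2}{\mathrm E[T_j^2(U)]},
$$

with $U$ uniform on the unit sphere. For $\ell=d$, $T_j(U)$ is proportional to $U^{(j)}$, which maximizes the second factor. This proves the first two claims.

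From now on, $Z$ is standard normal and $Y=Z^{[\ell]}$. Put $g(y):=\partial_1\|y\|^p$ and $e:=\mathrm E[Y^{(1)}g(Y)]=(p/\ell)\mathrm E\|Y\|^p$. We have

$$
\partial_1g(y)=p\|y\|^{p-2}\{1+(p-2)(y^{(1)})^2/\|y\|^2\}.
$$

The second and fourth moments of $Y^{(1)}/\|Y\|$ are $1/\ell$ and $3/\{\ell(\ell+2)\}$. It follows that

$$
\mathrm E[g^2(Y)]=e^2u_\ell,\qquad\mathrm E[(\partial_1g)^2(Y)]=e^2v_\ell\quad(\ell+2p>4).
$$

The first identity, with $\ell=d$, gives $J_j(\psi^{p,d},\Sigma)=1/u_d$. It remains to study $1/J_j(\psi^{p,\ell},\Sigma)$.

*Step 2: upper bounds.* Assume that $\ell+2p>4$. We use a Hermite expansion, as in the proof of the Gaussian Poincaré inequality by Chernoff (1981). Expand $g/e$ in Hermite polynomials of its first variable, and let $\gamma_r$ be the squared norm of the component of degree $r$. Only odd degrees occur, and

$$
\sum_r\gamma_r=u_\ell,\qquad\sum_rr\gamma_r=v_\ell .
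$$

Fix $L$, and put $a=\|P_Le_j\|$, which is positive $\nu$-almost surely. Let $\theta=P_Le_j/a$. Then $\partial_j\|P_Lz\|^p=a\,g(\theta'z,z_\perp)$, where $z_\perp$ collects orthonormal coordinates of $z$ in $L\cap e_j^\perp$. Let $z^*$ be $z$ with the sign of its $j$th coordinate changed. Since $T_j$ is odd in that coordinate,

$$
T_j=\int a^2t_L\,d\nu,\qquad t_L(z):=\frac{g(\theta'z,z_\perp)-g(\theta'z^*,z_\perp)}{2a}.
$$

The variables $\theta'Z$ and $\theta'Z^*$ are jointly independent of $Z_\perp$ and have correlation $\varrho=1-2a^2$. Hence $\mathrm E[Z^{(j)}t_L]=e$ and

$$
\mathrm E[t_L^2]=e^2\sum_r\gamma_r\frac{1-\varrho^r}{1-\varrho}.
$$

For odd $r$,

$$
\frac{1-\varrho^r}{1-\varrho}=1+(1+\varrho)(\varrho+\varrho^3+\dots+\varrho^{r-2})\le1+(1-a^2)(r-1).
$$

So $\mathrm E[t_L^2]\le e^2\{v_\ell-a^2(v_\ell-u_\ell)\}$.

Let $\pi_j:=\int a^2d\nu$, so that $\mathrm E[Z^{(j)}T_j]=e\pi_j$. Apply Jensen's inequality to the probability measure $a^2d\nu/\pi_j$, and use $\int a^4d\nu\ge\pi_j^2$. This gives

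$$
\frac1{J_j}=\frac{\mathrm E[T_j^2]}{e^2\pi_j^2}\le v_\ell-\pi_j(v_\ell-u_\ell).\tag{A.12}
$$

Since $\sum_j\pi_j=\ell$, both upper bounds follow. The equality in (A.12) holds also when $\ell+2p\le4$.

*Step 3: a limit for $\nu$.* Let $\Sigma=\operatorname{diag}(\Lambda,\varepsilon I_{d-\ell})$, with $\Lambda$ diagonal and fixed, and let $\varepsilon\downarrow0$. By dominated convergence, $\nu$ converges weakly to the point mass at $L_0:=\operatorname{span}(e_1,\dots,e_\ell)$. For $j\le\ell$, we get $\pi_j\to1$ and $T_j(z)\to\partial_j\|z^{[\ell]}\|^p$ almost everywhere. By Fatou's lemma, $\liminf1/J_j\ge u_\ell$.

Now fix $j>\ell$. We claim that, for every continuous function $M$ of $L$ with values in the $d\times d$ matrices,

$$
\frac1{\pi_j}\int e_j'P_LM(L)P_Le_j\,\nu(dL)\to\frac{\operatorname{tr}\{\Lambda^{-1}M_{11}(L_0)\}}{\operatorname{tr}\Lambda^{-1}},\tag{A.13}
$$

where $M_{11}$ is the leading $\ell\times\ell$ block.

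Split $V$ into its first $\ell$ rows $A$ and its remaining rows $B$, and let $\beta'$ be its $j$th row. Then $L$ is the graph of $\sqrt\varepsilon BA^{-1}\Lambda^{-1/2}$. Fix a small $\delta>0$ and consider the event $\mathcal E:=\{\sqrt\varepsilon\|BA^{-1}\|\le\delta\}$. On $\mathcal E$, with $x:=\sqrt\varepsilon\Lambda^{-1/2}(A')^{-1}\beta$,

$$
P_L=P_{L_0}+O(\delta),\qquad
P_Le_j=\binom x0+O(\delta\|x\|),\qquad
\Delta=(\det\Lambda)^{p/2}|\det A|^p\{1+O(\delta)\}.
$$

Replacing $A$ with $OA$, for $O$ orthogonal, preserves $\mathcal E$, $|\det A|$ and the distribution of $V$. Hence

$$
\mathrm E\big[|\det A|^pxx'\,\mathbb I_{\mathcal E}\big]=\varepsilon c_\varepsilon\Lambda^{-1},\qquad
c_\varepsilon:=\ell^{-1}\mathrm E\big[|\det A|^p\|(A')^{-1}\beta\|^2\,\mathbb I_{\mathcal E}\big].
$$

As $\varepsilon\downarrow0$, $c_\varepsilon$ increases to a positive multiple of $\mathrm E|Z^{(1)}|^{p-2}$. Indeed, the norm of each row of $A^{-1}$ is the reciprocal of the distance from a column of $A$ to the span of the others. Given those other columns, this distance is distributed as $|Z^{(1)}|$. In particular, $c_\varepsilon\to\infty$ when $p=1$.

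Outside $\mathcal E$, the smallest singular value of $A$ is at most $\sqrt\varepsilon\|B\|/\delta$. This has two consequences. First, $\Delta\le C_\delta\varepsilon^{p/2}\|V\|^{p\ell}$. Second, some column of $A$ lies within $\sqrt{\ell\varepsilon}\|B\|/\delta$ of the span of the others. Integrating over the normal component of that column yields

$$
\mathrm E[\Delta\,\mathbb I_{\mathcal E^c}]=O(\varepsilon^{(p+1)/2})=o(\varepsilon c_\varepsilon)
$$

for every $p\ge1$. Therefore $\mathrm E[\Delta\,e_j'P_LM(L)P_Le_j]$ equals $\varepsilon c_\varepsilon(\det\Lambda)^{p/2}$ times the sum of $\operatorname{tr}\{\Lambda^{-1}M_{11}(L_0)\}$ and an error that vanishes as $\varepsilon\downarrow0$ and then $\delta\downarrow0$. Dividing by the same expression for $M=I_d$ proves (A.13).

*Step 4: sharpness.* Assume first that $(p,\ell)\ne(1,1)$, so that $\mathrm E\|Y\|^{p-2}<\infty$. Let $\chi$ be bounded and continuous on $\mathbb R^\ell$, and put

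$$
H(x):=p\|x\|^{p-2}\Big\{I_d+(p-2)\frac{xx'}{\|x\|^2}\Big\},\qquad M(L):=\mathrm E[\chi(Y)H(P_LZ)].
$$

The distribution of $\|P_LZ\|$ does not depend on $L$, so $M$ is continuous by uniform integrability. For $j>\ell$, a Gaussian integration by parts in (A.11), followed by (A.13), gives

$$
\frac{\mathrm E[T_j(Z)Z^{(j)}\chi(Y)]}{\pi_j}\to\mathrm E[\chi(Y)k_\Lambda(Y)],\qquad
k_\Lambda(y):=\frac{\operatorname{tr}(\Lambda^{-1}\nabla^2\|y\|^p)}{\operatorname{tr}\Lambda^{-1}}.
$$

Apply the Cauchy–Schwarz inequality and take the supremum over $\chi$. This yields

$$
\liminf_{\varepsilon\downarrow0}\frac1{J_j}\ge\frac{\mathrm E[k_\Lambda^2(Y)]}{e^2}.
$$

If $\ell+2p\le4$, the right-hand side is infinite, since $k_\Lambda$ is nonzero and homogeneous of degree $p-2$. Otherwise, take $\Lambda=\operatorname{diag}(\lambda,1,\dots,1)$ and let $\lambda\downarrow0$. Then $k_\Lambda\to\partial_1g$ in $L^2$, and the right-hand side tends to $v_\ell$. This holds simultaneously for all $j>\ell$. Together with Step 3 for $j\le\ell$, it shows that both upper bounds are sharp.

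Finally, let $(p,\ell)=(1,1)$ and $\Sigma=\operatorname{diag}(1,\varepsilon I_{d-1})$. Up to a constant,

$$
T_d(z)=z^{(d)}\Big\{(z^{(1)})^2+\varepsilon\sum_{r\ge2}(z^{(r)})^2\Big\}^{-1/2}.
$$

Integrating over $z^{(1)}$ gives $\mathrm E[Z^{(d)}T_d]=O(\log(1/\varepsilon))$. Restricting to $|z^{(1)}|\le\sqrt\varepsilon$ gives $\mathrm E[T_d^2]\ge c\,\varepsilon^{-1/2}$. Thus $J_d\to0$. □
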